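\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\huge A Short Proof of the Equilibrium Theorem for the Non-atomic Rate Adaptation and Medium Access Game in Wireless LANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish stations in an IEEE 802.11 wireless LAN can choose both their data rate and their contention window. Chen and Vasilakos characterized the equilibria of the resulting game under a Tit-For-Tat rule, assuming that one station has negligible influence on the network and that packet error rates are increasing and convex. Their theorem rests on the fact that every choice of positive windows determines exactly one equilibrium in rates. We give a short proof of this fact and of the characterization under the same assumptions. The proof shows that an optimizing station fails no more often when the channel is idle more often, which reduces the problem to one monotone scalar equation. We also show that a best equilibrium exists when idle slots have positive length, and that it may not exist when their length is neglected. Two complements follow from the same inequality. The rate equilibrium stays unique with exact collision probabilities if all windows are at least four, and asynchronous best responses converge in the non-atomic model.
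\end{abstract}

\section{Introduction}

\subsection{General Context}

A station in a multi-rate wireless local area network (WLAN) has two simple ways to seek more throughput. It can shrink its contention window (CW), and it can change its data rate. The two choices interact through the back-off mechanism. A higher rate causes more channel errors, the errors lengthen the back-off, and the station leaves more idle slots to its competitors.

Chen and Vasilakos~\cite{CV} studied this interaction for a large (non-atomic) population following a Tit-For-Tat (TFT) rule. Their main result~\cite[Theorem~7]{CV} lists all equilibria of the joint game. The stations share a window that none of them would like to see lowered, and they use the unique equilibrium rates for that window. Nearly all the work lies in the existence and uniqueness of those rates~\cite[Theorems~2 and~3]{CV}. We give a short proof of all three statements.

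\subsection{Related Work}

Apart from~\cite{CV}, which contains the only earlier proof that we know, two lines of work are relevant.

\textit{Back-off fixed points:} The saturation model is due to Bianchi~\cite{Bianchi}, who solved it for identical stations by a monotone scalar equation. Kumar et al.~\cite{KAMG} expressed the attempt probability through a series of mean back-off durations, and we use that form. Ramaiyan et al.~\cite{RKA} treated unequal stations. They derived uniqueness from the monotonicity of the function called $L$ in Section~\ref{sec:exact}, and showed that the exact equations can otherwise have several solutions. In these uniqueness results the stations do not optimize their rates.

\textit{Rate games and aggregative games:} Selfish rate selection and its inefficiency are studied in~\cite{TG,CPR}. Our general method comes from oligopoly theory. One writes each player's action as a function of a common aggregate and then solves for the aggregate; see Selten~\cite{Selten}, Szidarovszky and Yakowitz~\cite{SY}, and Cornes and Hartley~\cite{CH}. The uniqueness proof of~\cite{CV} also compares equilibria through their idle probabilities. We borrow these ideas, but our proofs invoke no result from these works.

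\subsection{Paper Overview and Contributions}

The proof in~\cite{CV} first solves the Markov model with Brouwer's theorem. It then argues that each best-response rate is non-decreasing in the other rates, obtains existence by iteration, and obtains uniqueness through nested arguments by contradiction. The monotonicity of rates can in fact fail (Example~\ref{ex:rates}).

We follow the \emph{failure probability} of a station instead of its rate. The first-order condition separates into a decreasing function of the former and a non-decreasing function of the latter, and each monotonicity is a one-line derivative. Existence and uniqueness then follow together from the intermediate value theorem, for heterogeneous users and all positive windows, including equilibria at the ends of the rate intervals. The step from rates to windows is that of~\cite{CV} in condensed form.

Sections~\ref{sec:model} and~\ref{sec:game} state the model. The whole proof consists of Lemmas~\ref{lem:br} and~\ref{lem:mono} and Theorems~\ref{th:rate} and~\ref{th:global}. Theorem~\ref{th:refine} treats the selection of a best equilibrium, which requires idle slots of positive length. Section~\ref{sec:further}, which the main proof does not use, covers exact collision probabilities (for windows at least $4$) and convergence (in the non-atomic model). As in~\cite{CV}, users neglect their own influence on the network throughout. We make no claim about the finite game without that assumption.

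\section{System Model}
\label{sec:model}

There are $n\ge2$ saturated users. User $i$ chooses an integer window $W_i$ and a rate $R_i$ in a compact interval $\mathcal R_i\subset(0,\infty)$, possibly a single point. Until Section~\ref{sec:global}, all windows are at least $1$.

\textit{Channel:} The packet error rate $e_i:\mathcal R_i\to[0,1)$ is twice differentiable, with
\[
e_i'>0,\qquad e_i''\ge0 .
\]
These conditions are part of the channel model of~\cite{CV}. We write $s_i\triangleq1-e_i$.

\textit{Back-off:} The window doubles after each failure, at most $m\ge1$ times.\footnote{If $m=0$, the attempt probabilities do not depend on the rates, and each user simply maximizes $Rs_i(R)$.} A user with window $W$ and failure probability $q$ transmits in a slot with probability $1/D_W(q)$, where
\begin{equation}
D_W(q)\triangleq\frac{W+1}{2}+\frac W4\sum_{l=1}^m(2q)^l .
\label{eq:D}
\end{equation}
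It stays silent with probability $\rho_W(q)\triangleq1-1/D_W(q)$. This function is strictly increasing on $[0,1]$, with values in $[0,1)$. For $q<1$, the mean number of slots per delivered packet is
\begin{equation}
F_W(q)\triangleq\frac{D_W(q)}{1-q}
=\sum_{l\ge0}\frac{1+2^{\min(l,m)}W}{2}\,q^l .
\label{eq:F}
\end{equation}
The series shows that $F_W$, $F_W'$ and $F_W''$ are positive and that $F_W$ is strictly increasing in $W$. We abbreviate the subscript $W_i$ to $i$.

\textit{Stationary state:} Let $P$ be the probability that a slot is idle, and $x_i$ the probability that an attempt of user $i$ meets no collision. Then
\begin{equation}
q_i=1-x_is_i(R_i),\qquad P=\prod_{j}\rho_j(q_j).
\label{eq:state}
\end{equation}
The exact value of $x_i$ is $\prod_{j\ne i}\rho_j(q_j)$. The \emph{non-atomic assumption} of~\cite[Section~VI, (7)]{CV} identifies this product with $P$ and neglects the effect of one user's choice on the network. Accordingly, $x_i=P$, and a user evaluating a choice treats $P$ as fixed. We adopt this assumption everywhere except in Section~\ref{sec:exact}, which keeps the exact $x_i$.

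\section{Game Formulation}
\label{sec:game}

\subsection{User Utility}

Under TFT all packets occupy the channel for the same time, which we take as the unit. An idle slot has length $\delta\in[0,1]$, so the mean slot length is $1-P+\delta P$. With strategy $(W,R)$, user $i$ obtains the throughput
\begin{equation}
S_i(W,R;P)=\frac{1}{1-P+\delta P}\cdot\frac{R}{F_W(1-Ps_i(R))}.
\label{eq:S}
\end{equation}
The utility of~\cite{CV} is the case $\delta=0$.

\subsection{The Two Levels}

The lower-level game $G_R(\mathbf W)$ is played in rates, with the windows $\mathbf W=(W_i)$ fixed.

\begin{definition}
A rate profile $\mathbf R$ is an equilibrium of $G_R(\mathbf W)$ if, for some $P$ solving~\eqref{eq:state} with all $x_i=P$, each $R_i$ maximizes $S_i(W_i,\cdot\,;P)$ over $\mathcal R_i$.
\end{definition}

Any such $P$ lies in $(0,1)$, because $\rho_j<1$ and $\rho_j(1)>0$.

In the global game $G$ the users choose their windows as well, and TFT makes everyone match the smallest window in use. The value of a lower window depends on the solution of $G_R$, so we define the equilibria of $G$ in Section~\ref{sec:global}.

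\section{Equilibrium Analysis of the Rate Adaptation Game}

\subsection{Best-response Function}

We introduce one function for the back-off and one for the channel:
\[
H_i(q)\triangleq1-q+\frac{F_i(q)}{F_i'(q)},\qquad
t_i(R)\triangleq s_i(R)+Re_i'(R).
\]
Both are positive, and
\begin{equation}
H_i'=-\frac{F_iF_i''}{(F_i')^2}<0,\qquad t_i'=Re_i''\ge0 .
\label{eq:signs}
\end{equation}

\begin{lemma}
\label{lem:br}
For $x\in(0,1]$, the function $R\mapsto R/F_i(1-xs_i(R))$ has a unique maximizer $r_i(x)\in\mathcal R_i$, which is continuous in $x$. Put $Q_i(x)\triangleq1-xs_i(r_i(x))$. Then
\begin{equation}
r_i(x)<r_i(\tilde x)\ \Longrightarrow\
\frac{H_i(Q_i(x))}{x}\le\frac{H_i(Q_i(\tilde x))}{\tilde x}.
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
With $q=1-xs_i(R)$, we have
\begin{align}
\frac{d}{dR}\frac{R}{F_i(q)}
&=\frac{F_i(q)-xRe_i'(R)F_i'(q)}{F_i(q)^2}\notag\\
&=\frac{F_i'(q)}{F_i(q)^2}\,\bigl[H_i(q)-x\,t_i(R)\bigr].
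\label{eq:foc}
\end{align}
By~\eqref{eq:signs} the bracket is strictly decreasing in $R$, so the maximizer is unique. If $x_k\to x$, every limit point of $r_i(x_k)$ is a maximizer at $x$, which gives continuity.

Suppose that $r_i(x)<r_i(\tilde x)$. The first rate can be raised within $\mathcal R_i$, so its bracket is at most $0$. The second can be lowered, so its bracket is at least $0$. Hence
\[
\frac{H_i(Q_i(x))}{x}\le t_i(r_i(x))\le t_i(r_i(\tilde x))
\le\frac{H_i(Q_i(\tilde x))}{\tilde x},
\]
which is~\eqref{eq:key}.
\end{proof}

\begin{lemma}
\label{lem:mono}
The function $Q_i$ is non-increasing.
\end{lemma}

\begin{proof}
Let $x<\tilde x$. If $r_i(x)\ge r_i(\tilde x)$, then $Q_i(x)\ge Q_i(\tilde x)$ because $s_i$ is decreasing. Otherwise~\eqref{eq:key} gives $H_i(Q_i(x))\le H_i(Q_i(\tilde x))$, and the same conclusion follows because $H_i$ is strictly decreasing.
\end{proof}

\subsection{Existence and Uniqueness}

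We can now prove Theorems~2 and~3 of~\cite{CV} in one step.

\begin{theorem}
\label{th:rate}
In the non-atomic model, for any windows $W_i\ge1$, the game $G_R(\mathbf W)$ has exactly one equilibrium $\mathbf R^*(\mathbf W)$, and its idle probability is unique.
\end{theorem}

\begin{proof}
By~\eqref{eq:S} and Lemma~\ref{lem:br}, a profile is an equilibrium with idle probability $P$ if and only if $R_i=r_i(P)$ for all $i$ and
\begin{equation}
P=\prod_j\rho_j(Q_j(P)).
\label{eq:scalar}
\end{equation}
The right side is continuous on $(0,1]$, and non-increasing by Lemma~\ref{lem:mono}. It is below $1$ at $P=1$. As $P\to0$ it tends to $\prod_j\rho_j(1)>0$, since $Q_j(P)\ge1-P$. So~\eqref{eq:scalar} has exactly one solution.
\end{proof}

Taking every $\mathcal R_i$ to be a single point shows that each rate profile has a unique idle probability $P(\mathbf R)$. Doing so for all users but $i$ shows that $R_i=r_i(P(R_i,R_{-i}))$ has a unique solution, the best response $B_i(R_{-i})$. The next example explains why we did not argue through these best responses.

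\begin{example}
\label{ex:rates}
Let $m=1$ and $e_i(R)=R^2$ on $[0.1,0.9]$, and put $c=W_i/(2W_i+1)$. Then $H_i(q)=2(1-q)-c(1-q)^2$, and the bracket in~\eqref{eq:foc} has the sign of
\[
1-3R^2-cx(1-R^2)^2 .
\]
Thus $r_i(x)$ is interior and strictly decreasing in $x$. Raising a fixed rate $R_j$, $j\ne i$, raises the $j$th factor in~\eqref{eq:scalar} and hence raises $P$. So $B_i$ is strictly decreasing in $R_j$, contrary to~\cite[Lemma~4]{CV}.
\end{example}

\section{Equilibrium Analysis of the Global Game}
\label{sec:global}

\subsection{System Equilibria}

For $W\ge1$, let $\mathbf R^*(W)$ be the rate equilibrium when all users have window $W$, and let $\widehat S_i(W)>0$ be the throughput of user $i$ there.

A zero window means transmitting in every slot. TFT spreads this behavior to everyone, and nothing is delivered at any rate. We count all such profiles as one, the \emph{collapse}, written $(0,\mathbf R^*(0))$. As in~\cite{CV}, $\widehat S_i(0)=0$, and the collapse is an equilibrium because no single user can end it. For the other profiles, deviations are valued as in~\cite{CV}.

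\begin{definition}
\label{def:global}
Let $(\mathbf W,\mathbf R)$ have idle probability $P$ and smallest window $w\ge1$. A deviation of user $i$ to $(W',R')$ is worth
\begin{itemize}
\item $S_i(W',R';P)$ if $W'\ge w$, since nobody reacts;
\item $\widehat S_i(W')$ if $W'<w$, since everyone adopts $W'$ and the rates settle at $\mathbf R^*(W')$.
\end{itemize}
The profile is an equilibrium of $G$ if no user $i$ has a deviation worth more than $S_i(W_i,R_i;P)$.
\end{definition}

Let $\widehat{\mathcal W}$ be the set of integers $W\ge0$ such that
\[
\widehat S_i(W')\le\widehat S_i(W)\quad\text{for all $i$ and all }0\le W'\le W .
\]
It contains $0$ and $1$. The following is the main theorem of~\cite{CV}.

\begin{theorem}
\label{th:global}
In the non-atomic model under TFT, for any $\delta\in[0,1]$, the equilibria of $G$ are exactly the profiles with a common window $W\in\widehat{\mathcal W}$ and rates $\mathbf R^*(W)$.
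\end{theorem}

\begin{proof}
The collapse is the case $W=0$. Take any other profile, with $P$ and $w$ as in Definition~\ref{def:global}. By~\eqref{eq:F} and~\eqref{eq:S}, the value $S_i(W',R';P)$ is strictly decreasing in $W'$. So no deviation with $W'\ge w$ is profitable if and only if every user has window $w$ and a rate maximizing $S_i(w,\cdot\,;P)$. By Theorem~\ref{th:rate}, this means $\mathbf R=\mathbf R^*(w)$. User $i$ then receives $\widehat S_i(w)$, so no deviation with $W'<w$ is profitable if and only if $w\in\widehat{\mathcal W}$.
\end{proof}

\subsection{Equilibrium Refinement}

The refinement in~\cite{CV} selects the largest element of $\widehat{\mathcal W}$.

\begin{theorem}
\label{th:refine}
In the setting of Theorem~\ref{th:global}, if $\widehat{\mathcal W}$ has a largest element $W^*$, then the equilibrium with window $W^*$ gives every user at least as much throughput as any other equilibrium. A largest element exists whenever $\delta>0$.
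\end{theorem}

\begin{proof}
The first claim is the definition of $W^*\in\widehat{\mathcal W}$. If $\delta>0$, then~\eqref{eq:F} and~\eqref{eq:S} give
\[
\widehat S_i(W)\le\frac{2\max\mathcal R_i}{\delta(W+1)} .
\]
This is below $\widehat S_i(1)$ for large $W$, so $\widehat{\mathcal W}$ is finite.
\end{proof}

Thus $W^*$ gives the only Pareto optimal throughput vector among the equilibria. The existence of $W^*$ is asserted in~\cite{CV} with $\delta=0$, but it can fail in that case.

\begin{example}
Let $\delta=0$ and $e_i(R)=R^2$ on $[0.6,0.9]$ for all $i$. Since $Rs_i(R)$ is decreasing, every user chooses $R=0.6$. If $\rho$ is the common silence probability, then
\[
\widehat S_i(W)=\frac{0.384\,(1-\rho)\rho^n}{1-\rho^n}
=\frac{0.384}{\rho^{-1}+\dots+\rho^{-n}} .
\]
This is below $0.384/n$ and tends to $0.384/n$ as $W\to\infty$. Every equilibrium is therefore strictly dominated by another one.
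\end{example}

\section{Further Properties of the Rate Equilibrium}
\label{sec:further}

This section shows that~\eqref{eq:key} also handles exact collision probabilities and convergence. Each needs one more estimate on $H_i$. Fix a user, drop its index, and for $q\in[0,1)$ put
\begin{gather*}
y=1-q,\qquad \eta=yD'/D,\\
\zeta=y^2D''/D,\qquad v=2+2\eta+\zeta .
\end{gather*}
From $F=D/y$ we get $yF'/F=1+\eta$ and $y^2F''/F=v$. Hence $H=y(2+\eta)/(1+\eta)$ and, by~\eqref{eq:signs},
\begin{equation}
\frac{yH'}{H}=-\frac{v}{(1+\eta)(2+\eta)} .
\label{eq:logH}
\end{equation}

\subsection{Exact Collision Probabilities}
\label{sec:exact}

The uniqueness proof in~\cite{CV} uses the non-atomic assumption to simplify the first-order condition, but also uses the exact stationary equations. Its simplified condition is the logarithmic derivative of the function in Lemma~\ref{lem:br} at $x=x_i$. On this reading, an equilibrium is a solution of~\eqref{eq:state} together with
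\begin{equation}
x_i=\prod_{j\ne i}\rho_j(q_j),\qquad R_i=r_i(x_i).
\label{eq:exact}
\end{equation}
We treat this system for $W_i\ge4$, which is the range in which~\cite[Theorem~1]{CV} provides a unique exact stationary state.\footnote{Some restriction is needed even with fixed rates. Let $n=2$, $m=5$, $W_i=1$ and $e_i(R_i)=0$. The equations are $q_1=\Gamma(q_2)$ and $q_2=\Gamma(q_1)$, with $\Gamma=1/D$. Since $\Gamma(0.1)>0.9$ and $\Gamma(0.9)<0.1$, the map $\Gamma\circ\Gamma$ has a fixed point in $[0,0.1]$. This gives an asymmetric solution and its mirror image.}

\begin{lemma}
\label{lem:LM}
If $W\ge4$, then $L(q)\triangleq(1-q)\rho(q)$ and $M(q)\triangleq H(q)\rho(q)$ are strictly decreasing on $[0,1)$.
\end{lemma}

\begin{proof}
Put $K=D-1$ and $z=2q$. Since $y\rho'/\rho=\eta/K$, by~\eqref{eq:logH} it suffices to prove
\begin{equation}
\eta<K\quad\text{and}\quad Kv>\eta(1+\eta)(2+\eta).
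\label{eq:goal}
\end{equation}
Expanding~\eqref{eq:D} gives
\begin{align*}
yD'&=\frac W4\Bigl[\sum_{l=0}^{m-1}(l+2)z^l-mz^m\Bigr],\\
K^2&\ge\frac{(W-1)^2}{4}+\frac W4\sum_{l=1}^m\Bigl[W-1+\frac{(l-1)W}{4}\Bigr]z^l .
\end{align*}
For $W\ge4$, comparing coefficients yields $\eta(K+1)=yD'<K^2$. Thus $\eta<K$. Moreover $K-\eta>K/(K+1)>\eta/(\eta+1)$, that is,
\begin{equation}
K(1+\eta)>\eta(2+\eta).
\label{eq:K}
\end{equation}
For the second part of~\eqref{eq:goal} we distinguish two cases.

\textit{Case 1: $q\ge1/2$.} The polynomial $K$ has non-negative coefficients, so the Cauchy--Schwarz inequality gives $(qK')^2\le K(qK'+q^2K'')$. Multiplying by $y^2/(q^2D)$ and using $y\le q$, we get $\eta^2(K+1)\le K(\eta+\zeta)$. By~\eqref{eq:K} and $K>\eta$,
\begin{align*}
Kv&\ge\eta K(1+\eta)+2K+\eta^2\\
&>\eta^2(2+\eta)+2\eta+\eta^2=\eta(1+\eta)(2+\eta).
\end{align*}

\textit{Case 2: $q\le1/2$.} Let $c_l=2^{\min(l,m)}$ and $f=\sum_{l\ge0}c_lq^l$. The ratio $c_{l+1}^2/c_{l+2}$ equals $c_l$, except at $l=m-1$, where it equals $2c_l$. By Cauchy--Schwarz,
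\begin{align*}
\frac{(f')^2}{f''}&\le\sum_{l\ge0}\frac{l+1}{l+2}\,\frac{c_{l+1}^2}{c_{l+2}}\,q^l\\
&=f-\sum_{l\ge0}\frac{c_lq^l}{l+2}+\frac{mz^{m-1}}{m+1}\le f .
\end{align*}
The last step holds because each of the $m$ subtracted terms with $l<m$ is at least $z^{m-1}/(m+1)$. So $f$ is log-convex on $[0,1/2]$. Then so is $F=(1/y+Wf)/2$, as a sum of log-convex functions. This says $v\ge(1+\eta)^2$, and~\eqref{eq:K} completes the proof.
\end{proof}

\begin{theorem}
\label{th:exact}
If all $W_i\ge4$, the system~\eqref{eq:state}, \eqref{eq:exact} has exactly one solution.
\end{theorem}

\begin{proof}
The continuous map
\[
(u_i)_i\mapsto\Bigl(\rho_i\bigl(Q_i\bigl(\textstyle\prod_{j\ne i}u_j\bigr)\bigr)\Bigr)_i
\]
sends $[1/2,1]^n$ into itself. By Brouwer's theorem it has a fixed point, which gives a solution.

Take two solutions, with $P\le\tilde P$, and note that $P=x_i\rho_i(q_i)$ for each $i$. If $R_i\ge\tilde R_i$, then
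\[
L_i(q_i)=Ps_i(R_i)\le\tilde Ps_i(\tilde R_i)=L_i(\tilde q_i).
\]
If $R_i<\tilde R_i$, then~\eqref{eq:key} reads $M_i(q_i)/P\le M_i(\tilde q_i)/\tilde P$. In both cases Lemma~\ref{lem:LM} gives $q_i\ge\tilde q_i$. Each $\rho_i$ is positive and strictly increasing, so $P\le\tilde P$ forces $q_i=\tilde q_i$ for all $i$. By~\eqref{eq:exact}, the two solutions coincide.
\end{proof}

Theorems~\ref{th:global} and~\ref{th:refine} therefore hold on this reading too, with windows restricted to $\{0,4,5,\dots\}$. A deviation that draws no reaction is valued with $x_i$ and the mean slot length held fixed. The proofs are unchanged, except that Theorem~\ref{th:exact} replaces Theorem~\ref{th:rate} and $\widehat S_i(4)$ replaces $\widehat S_i(1)$.

\subsection{Convergence}

We return to the non-atomic model. The convergence result~\cite[Theorem~4]{CV} is derived there from the monotonicity that fails in Example~\ref{ex:rates}. We recover it by a standard maximum-norm contraction argument (cf.~\cite{BT}), based on the next estimate.

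\begin{lemma}
\label{lem:lip}
For $W\ge1$ and $x,\tilde x\in(0,1]$,
\[
\Bigl|\log\frac{s(r(x))}{s(r(\tilde x))}\Bigr|\le\Bigl|\log\frac{x}{\tilde x}\Bigr| .
\]
\end{lemma}

\begin{proof}
The coefficients $a_l$ of $D$ satisfy $0\le a_{l+1}\le2a_l$. By Cauchy--Schwarz,
\begin{align*}
(D')^2&\le\Bigl(\sum_{l\ge0} a_{l+1}q^l\Bigr)\Bigl(\sum_{l\ge0}(l+1)^2a_{l+1}q^l\Bigr)\\
&\le2D(D'+qD'').
\end{align*}
Hence $\eta^2\le2(y\eta+q\zeta)\le2\max(\eta,\zeta)$. So $\eta\le2$ or $\eta^2\le2\zeta$, and either way $\eta^2\le2+\eta+2\zeta$. This is $(1+\eta)(2+\eta)\le2v$. By~\eqref{eq:logH}, $H(q)/\sqrt{1-q}$ is non-increasing.

Write $s=s(r(x))$ and $\tilde s=s(r(\tilde x))$. We may assume $s>\tilde s$, so that~\eqref{eq:key} applies. If $x\le\tilde x$, Lemma~\ref{lem:mono} gives $s/\tilde s\le\tilde x/x$. If $x>\tilde x$, then $Q(x)<Q(\tilde x)$ and
\[
\sqrt{\frac{xs}{\tilde x\tilde s}}\le\frac{H(Q(x))}{H(Q(\tilde x))}\le\frac{x}{\tilde x},
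\]
which gives $s/\tilde s\le x/\tilde x$.
\end{proof}

\begin{theorem}
In the non-atomic model with windows $W_i\ge1$, suppose that at each step one user $i$ replaces its rate by $B_i(R_{-i})$, and that every user does so infinitely often. Then the rates converge to $\mathbf R^*(\mathbf W)$ from any initial profile.
\end{theorem}

\begin{proof}
Let $P^*=P(\mathbf R^*)$. For a profile $\mathbf R$ with $P=P(\mathbf R)$, put
\[
d_i=\Bigl|\log\frac{s_i(R_i)}{s_i(R_i^*)}\Bigr|,\quad d=\max_id_i,\quad
\Delta=\Bigl|\log\frac{P}{P^*}\Bigr| .
\]
Every idle probability is at most $\bar P\triangleq\prod_j\rho_j(1)<1$. On $u\le\log\bar P$, the functions $\phi_j(u)\triangleq-\log\rho_j(1-\exp u)$ are increasing and Lipschitz. Let $A$ be the sum of their Lipschitz constants. Both $\mathbf R$ and $\mathbf R^*$ satisfy
\[
\log P=-\sum_j\phi_j\bigl(\log P+\log s_j(R_j)\bigr).
\]
Pass from the profile with the larger idle probability to the other one. Each argument of $\phi_j$ grows by at most $d-\Delta$, so $\Delta\le A\max(d-\Delta,0)$. Thus $\Delta\le\kappa d$, where $\kappa=A/(1+A)<1$.

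Mark the values after an update of user $i$ with $+$. Lemma~\ref{lem:lip} gives $d_i^+\le\Delta^+\le\kappa\max(d_i^+,d)$, whence $d_i^+\le\kappa d$. So $d$ never increases, and it is multiplied by at most $\kappa$ over any period in which all users update. Each $s_i$ is continuous and strictly decreasing, so the rates converge.
\end{proof}

\section{Conclusion}

In the non-atomic model with increasing convex error rates, the failure probability of an optimizing user is non-increasing in the idle probability. This one fact gives a unique rate equilibrium for all positive windows, and with it the Chen--Vasilakos characterization of the equilibria under TFT. A best equilibrium is guaranteed when idle slots have positive length. The same comparison inequality gives convergence in the non-atomic model, and uniqueness with exact collision probabilities for windows of at least four.

\end{document}
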